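# Blackwell approachability with partial monitoring: the dependence on the number of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stages a decision maker with $k$ actions needs to come within $\varepsilon$ of an approachable convex set, when the bound may not depend on the dimension of the payoffs or on the number of actions of Nature. We consider finite games with partial monitoring and payoffs in the Euclidean unit ball. For deterministic outcome-dependent signals, the worst-case answer is
$$\exp\big(\widetilde\Theta(\min\{\sqrt k,\,1/\varepsilon\})\big),$$
where $\widetilde\Theta$ hides powers of $\log(k/\varepsilon)$. For general signals, the same upper bound holds up to a factor $\delta^{-2}$, where $\delta$ is the accuracy to which the signal laws must be known in order to choose a response. The lower bound already holds with $k$ random signals and $\delta=\varepsilon/2$. The strategies come from a minimax argument and are not claimed to be computationally efficient.

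## 1. Introduction

In Blackwell's approachability problem [Bla56], a decision maker steers an average of vector payoffs towards a target set. With full information and payoffs in the Euclidean unit ball, $O(\varepsilon^{-2})$ stages bring the average within $\varepsilon$ of any approachable convex set, whatever the size of the game.

With partial monitoring, the decision maker only observes signals. Kwon and Perchet [KP17] found the optimal convergence rates for polytopes in this setting, but their constants grow with the game, including the part of it that is never observed. We determine what can be guaranteed when that part is arbitrarily large.

### 1.1. Previous work

Perchet [Per11] characterized the approachable convex sets. As reported in [KP17], his strategy converges at rate $T^{-1/(k+3)}$, where $k$ is the number of actions of the decision maker. This corresponds to about $\exp(k\log(1/\varepsilon))$ stages. For polytopes, the exponent was made independent of $k$ in [MPS14]. The optimal rates, $T^{-1/3}$ in general and $T^{-1/2}$ for outcome-dependent signals, were then obtained in [KP17]. Their constants involve the sizes of two polyhedral decompositions, which are not bounded in terms of $k$.

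With full information, a related difficulty arises for non-Euclidean norms. The bounds of [RST11] require martingale convergence in the payoff space, and those of [LNPR21] grow with the logarithm of the number of objectives.

Hierarchies of time scales have recently given bounds exponential in a power of $1/\varepsilon$ for swap regret [DDFG24, PR24] and for calibration [Pen25, FGMS25]. Fishelson and Mohri [FM26] use harmonic weights to calibrate in dimension $d$ within $d^{O(1/\varepsilon)}$ stages. They also obtain full information approachability bounds of order $1/\log T$, with a factor determined by the geometry of the action and outcome sets.

### 1.2. Main contributions

For $k\geqslant2$ and $\varepsilon\in(0,1/2]$, set
$$\mathcal E(k,\varepsilon):=\min\Big\{\sqrt k\,\log^5\frac k\varepsilon,\ \frac{\log k}{\varepsilon}\Big\}.$$
We prove the following for finite games, closed convex approachable targets and payoffs in the unit ball.

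- With general signals, $\delta^{-2}e^{O(\mathcal E(k,\varepsilon))}$ stages suffice against an adaptive Nature, where $\delta$ is an $(\varepsilon/2)$-resolution in the sense of Definition 3.3 (Theorem 6.1).
- With deterministic outcome-dependent signals, the factor $\delta^{-2}$ disappears (Theorem 7.1). The same bound holds with full information in every norm, for the payoffs of the mixed actions (Theorem 7.2).
- In each of these settings, for $k\geqslant7$ and $\varepsilon\leqslant1/64$, some games require $e^{\Omega(\min\{\sqrt k,1/\varepsilon\})}$ stages (Theorems 4.1 and 7.2).

For instance, at accuracy $\varepsilon=1/k$ and with $1/\delta$ polynomial in $k$, the worst-case number of stages is $\exp(k^{1/2+o(1)})$.

The main work is the $\sqrt k$ upper bound. The $1/\varepsilon$ upper bound is a short adaptation of the harmonic weights of [FM26]. The lower bound uses a randomly labelled tree, a device also used in [DDFG24, PR24].

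### 1.3. Outline

Sections 2 and 3 set up the model, and Section 4 proves the lower bound. Section 5 constructs a strategy whose guarantee is governed by a problem about martingales. Section 6 solves that problem. Section 7 treats deterministic signals, and Section 8 discusses the limits of the results. Three analytic lemmas are proved in Appendix A.

### 1.4. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors, and for their Frobenius analogues on matrices. The order on symmetric matrices is $\succeq$, and the $e_i$ are the canonical basis vectors. The constants denoted by $C$ or $c$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are universal.

## 2. The game

### 2.1. Ingredients

The action sets $\mathcal I$ of the decision maker and $\mathcal J$ of Nature are finite, as is the signal set $\mathcal S$. We put $k=|\mathcal I|\geqslant2$. The payoff function $\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d$ satisfies $|\mathbf g(i,j)|\leqslant1$. The signal laws are given by $\mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S)$. Both maps are extended bilinearly to mixed actions and are known to the players.

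Signals are *outcome-dependent* if $\mathbf s(i,j)$ does not depend on $i$. They are *deterministic* if every $\mathbf s(i,j)$ is a Dirac mass.

### 2.2. The play

At stage $t$, the players draw $i_t$ and $j_t$ independently given the past. The decision maker then observes a signal $s_t\sim\mathbf s(i_t,j_t)$. Nature may use the whole past. The average payoff is $\bar g_T=\frac1T\sum_{t\leqslant T}\mathbf g(i_t,j_t)$.

### 2.3. Flags

The flag of $y\in\Delta(\mathcal J)$ is $\mathbf f(y)=(\mathbf s(i,y))_{i\in\mathcal I}\in\mathbb R^{\mathcal S\times\mathcal I}$. The set $\mathcal F=\mathbf f(\Delta(\mathcal J))$ of flags is a polytope.

## 3. Approachability

Fix a nonempty closed convex set $\mathcal C\subset\mathbb R^d$, and let $\mathbf d(\cdot,\mathcal C)$ be the distance to it.

**Definition 3.1.** The *approaching time* $T(\varepsilon)$ is the least $T_0$ for which some strategy guarantees $\mathbb E\,\mathbf d(\bar g_T,\mathcal C)\leqslant\varepsilon$ for all $T\geqslant T_0$ and all strategies of Nature. The set $\mathcal C$ is *approachable* if $T(\varepsilon)<\infty$ for all $\varepsilon>0$.

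**Proposition 3.2** ([Per11])**.** *The set $\mathcal C$ is approachable if and only if, for every $f\in\mathcal F$, some $x\in\Delta(\mathcal I)$ satisfies $\mathbf g(x,y)\in\mathcal C$ for all $y$ with $\mathbf f(y)=f$.*

Random signals can be arbitrarily faint, so a bound on $T(\varepsilon)$ must account for their quality.

**Definition 3.3.** A number $\delta\in(0,1]$ is an *$\varepsilon$-resolution* if, for every $f\in\mathcal F$, some $x\in\Delta(\mathcal I)$ satisfies
$$\mathbf d(\mathbf g(x,y),\mathcal C)\leqslant\varepsilon\qquad\text{whenever }|\mathbf f(y)-f|\leqslant\delta.$$

By Hoffman's error bound for linear systems, there is a constant $L>0$ such that every $y$ is within $\ell^1$ distance $L|\mathbf f(y)-f|$ of $\mathbf f^{-1}(f)$. Hence, if $\mathcal C$ is approachable, $\min\{1,\varepsilon/L\}$ is an $\varepsilon$-resolution.

## 4. On the lower bound

**Theorem 4.1.** *Let $n\geqslant1$ and $k\geqslant4n^2+3$. There is a game with $k$ actions and $k$ outcome-dependent signals, and an approachable translated orthant $\mathcal C$, with the following properties.*

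1. *Every $\varepsilon\in(0,1]$ is an $\varepsilon$-resolution.*
2. *For every strategy and every $T\leqslant2^n$, some fixed sequence of actions of Nature gives $\mathbb E\,\mathbf d(\bar g_T,\mathcal C)\geqslant1/(32n)$.*

*Approachability and property 2 also hold in a game with deterministic outcome-dependent signals and a larger signal set.*

For $k\geqslant7$ and $\varepsilon\leqslant1/64$, the choice $n=\min\{\lfloor\sqrt{k-3}/2\rfloor,\lfloor1/(64\varepsilon)\rfloor\}$ gives
$$T(\varepsilon)>2^n=e^{\Omega(\min\{\sqrt k,\,1/\varepsilon\})}.$$

*Proof.* Let $\mathcal I$ contain the pairs $(l,q)$ with $1\leqslant l\leqslant n$ and $1\leqslant q\leqslant4n$, and three further actions $0,+,-$. Identify the stages $1,\dots,2^n$ with the words $t\in\{0,1\}^n$ in lexicographic order.

A *labelling* $z$ gives a label $\alpha(v)\in\{1,\dots,4n\}$ to every word $v$ of length less than $n$, and a sign $c_t$ to every stage. Write $t_{<l}$ for the prefix of $t$ of length $l-1$, and define
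$$a_t^z=\frac12e_{c_t}+\frac1{2n}\sum_{l:\,t_l=1}e_{(l,\alpha(t_{<l}))}+\frac1{2n}\sum_{l:\,t_l=0}e_0\ \in\Delta(\mathcal I),$$
$$u_t^z=\sum_{l:\,t_l=0}\Big(e_{(l,\alpha(t_{<l}))}-\frac1{4n}\sum_qe_{(l,q)}\Big),$$
$$\ell_t^z=\frac{\mathbf 1}{16n}-u_t^z-\frac{c_t}{8n}(e_+-e_-)\ \in[-1,1]^{\mathcal I}.$$

We have $\langle u_t^z,a_t^z\rangle=0$. Each level $l$ contributes at least $-1/(8n^2)$ to $\langle u_t^z,a_s^z\rangle$. If $t<s$, the two labels agree at the first level where the words differ. Therefore
$$\langle u_t^z,a_s^z\rangle\geqslant\frac{\mathbb 1_{\{t<s\}}-1/4}{2n}.$$
Since $\langle\ell_t^z,a_s^z\rangle=(1-c_tc_s)/(16n)-\langle u_t^z,a_s^z\rangle$, it follows that
$$\langle\ell_t^z,a_s^z\rangle+\langle\ell_s^z,a_t^z\rangle\leqslant0\qquad\text{for all }s,t.\tag{1}$$

*The game.* The actions of Nature are the pairs $(z,t)$. The signal set is $\mathcal I$, and $(z,t)$ produces a signal of law $a_t^z$. The payoff space has one coordinate per labelling, and
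$$\mathbf g(x,(z,t))=\frac{1+\langle\ell_t^z,x\rangle}2\,e_z,\qquad\mathcal C=\{g:\ g^z\leqslant1/2\text{ for all }z\}.$$

*The target is approachable.* Given $y$, let $x=\sum_{z,t}y(z,t)a_t^z$. This is the law of the signal, so it depends only on the flag. Fix $z$ and put $\mu=\sum_ty(z,t)$. Then $x=\sum_ty(z,t)a_t^z+(1-\mu)x'$ for some $x'\in\Delta(\mathcal I)$. By (1),
$$\sum_ty(z,t)\langle\ell_t^z,x\rangle\leqslant\mu(1-\mu).$$
Coordinate $z$ of $\mathbf g(x,y)$ is thus at most $(2\mu-\mu^2)/2\leqslant1/2$, and Proposition 3.2 applies.

A flag consists of $k$ copies of the corresponding $x$. Flags at Euclidean distance at most $\varepsilon$ therefore have responses at $\ell^1$ distance at most $\varepsilon$. This proves property 1.

*The target is slow to approach.* Draw $z$ uniformly and let Nature play $(z,t)$ at stage $t$. If $t_l=0$, the label $\alpha(t_{<l})$ enters $a_s^z$ only when $s$ begins with $t_{<l}1$, hence only when $s>t$. So $(u_t^z,c_t)$ is centered and independent of $(a_s^z)_{s<t}$.

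Whatever the strategy, coordinate $z$ of the stage payoff then has expectation $1/2+1/(32n)$. Property 2 holds on average over $z$, and hence for some $z$.

For deterministic signals, let the signal be the vector $a_t^z$ itself. The flag still determines $x$, and the independence argument is unchanged. □

## 5. Construction of the strategy

### 5.1. Hidden losses

**Definition 5.1.** A *hidden loss sequence* of length $M$ consists of:

- a finite probability space with a filtration $(\mathcal H_t)_{0\leqslant t\leqslant M}$, where $\mathcal H_0$ is trivial;
- random vectors $\ell_1,\dots,\ell_M\in[-1,1]^k$, not necessarily adapted;
- an adapted sequence $\theta_1,\dots,\theta_M\in\Delta(\mathcal I)$ such that
$$\big\langle\mathbb E[\ell_t\mid\mathcal H_s],\theta_s\big\rangle\leqslant0\qquad\text{for all }t\leqslant s.\tag{2}$$

Its *value* is
$$\frac1M\sum_{t=1}^M\mathbb E\,\min_{i}\mathbb E[\ell_t^i\mid\mathcal H_{t-1}].$$
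We denote by $v(k,M)\geqslant0$ the supremum of these values.

Condition (2) says that, at every time, some action looks safe for all the stages already played. The value is the smallest expected average loss of a player who must act in advance.

### 5.2. The auxiliary full information game

In the next statement, $\mathbb R^d$ may carry any norm for which the payoffs lie in the unit ball.

**Proposition 5.2.** *Let $(\mathcal Y_w)_{w\in\mathcal W}$ be a finite family of nonempty convex subsets of $\Delta(\mathcal J)$, and let $\varepsilon_0\in[0,1]$. Suppose that, for every $\mu\in\Delta(\mathcal W)$, some $x\in\Delta(\mathcal I)$ satisfies*
$$\mathbf d\Big(\mathbf g\Big(x,\sum_w\mu_wy_w\Big),\mathcal C\Big)\leqslant\varepsilon_0\qquad\text{for all choices of }y_w\in\mathcal Y_w.\tag{3}$$
*Then there are maps $x_t:\mathcal W^{t-1}\to\Delta(\mathcal I)$ such that, for all $w_1,\dots,w_M$ and all $y_t\in\mathcal Y_{w_t}$,*
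$$\mathbf d\Big(\frac1M\sum_{t=1}^M\mathbf g\big(x_t(w_{<t}),y_t\big),\mathcal C\Big)\leqslant\varepsilon_0+2v(k,M).$$

*Proof.* Let $\sigma$ be the support function of $\mathcal C$. The distance from $g$ to $\mathcal C$ is the supremum of $\langle z,g\rangle-\sigma(z)$ over the dual unit ball. Vectors with $\sigma(z)+\varepsilon_0>1$ contribute less than $\varepsilon_0$ and can be discarded. The others satisfy $|\sigma(z)+\varepsilon_0|\leqslant1$, because some payoff is within $\varepsilon_0$ of $\mathcal C$.

A *scenario* consists of one such $z$ and a sequence $(w_t,y_t)_{t\leqslant M}$ with $y_t\in\mathcal Y_{w_t}$. It defines losses
$$\ell_t^i=\tfrac12\big(\langle z,\mathbf g(i,y_t)\rangle-\sigma(z)-\varepsilon_0\big)\in[-1,1].$$
We want maps $(x_t)$ whose average loss is at most $v(k,M)$ in every scenario. These maps form a compact convex set, on which the average loss is affine. By the minimax theorem, it suffices to achieve this bound in expectation against each finitely supported law on scenarios.

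Fix such a law, and let $\mathcal H_s$ be generated by $w_1,\dots,w_s$. Fix an atom of $\mathcal H_s$ and a probability vector $(\mu_t)_{t\leqslant s}$. By (3) and the convexity of the sets $\mathcal Y_w$, a single $x$ satisfies $\sum_t\mu_t\langle\ell_t,x\rangle\leqslant0$ in all the scenarios of this atom. The same inequality then holds for the conditional expectations of the $\ell_t$.

Von Neumann's theorem now provides $\theta_s$ satisfying (2). We have obtained a hidden loss sequence, and the best expected average loss against the law is its value. □

### 5.3. The strategy for the initial game

We return to the Euclidean norm. We estimate flags on blocks of stages, as in [MPS14], with the importance-weighted estimator also used in [KP17].

Let $\delta$ be an $\varepsilon_0$-resolution, with $\varepsilon_0\leqslant1$. Take a finite $(\delta/2)$-net $\mathcal W\subset\mathcal F$, and put $\mathcal Y_w=\{y:|\mathbf f(y)-w|\leqslant\delta\}$. Definition 3.3, applied to the flag $\sum_w\mu_ww$, gives (3). Let $(x_b)_{b\leqslant M}$ be the maps of Proposition 5.2.

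Fix $\beta\in(0,1]$ and $R=\lceil16k^2/(\beta\delta)^2\rceil$. An *epoch* consists of $M$ blocks of $R$ stages. In block $b$:

- play $x=(1-\beta)x_b(w_{<b})+\beta\mathbf 1/k$ at every stage;
- compute the average $\hat f_b$, over the block, of the vectors $(\mathbb 1_{\{i_t=i\}}e_{s_t}/x^i)_{i\in\mathcal I}$;
- let $w_b$ be a point of $\mathcal W$ nearest to $\hat f_b$.

The strategy restarts after each epoch.

**Proposition 5.3.** *For all $T\geqslant MR/\beta$, this strategy guarantees*
$$\mathbb E\,\mathbf d(\bar g_T,\mathcal C)\leqslant\varepsilon_0+2v(k,M)+7\beta.$$

*Proof.* Let $y_b$ be the empirical law of Nature's actions in block $b$. Given the past and $j_t$, the stage estimator has mean $\mathbf f(j_t)$ and second moment at most $k^2/\beta$. Martingale increments are orthogonal, so
$$\mathbb P\big(|\hat f_b-\mathbf f(y_b)|>\delta/4\big)\leqslant\frac{16k^2}{\beta R\delta^2}\leqslant\beta.$$
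Outside this event, $|w_b-\hat f_b|\leqslant3\delta/4$, and hence $y_b\in\mathcal Y_{w_b}$.

Over one epoch, we make three replacements in the average payoff. Replacing pure actions by mixed actions costs at most $(MR)^{-1/2}\leqslant\beta$ in expected norm. Removing the exploration costs at most $2\beta$. Replacing each $y_b\notin\mathcal Y_{w_b}$ by a point of $\mathcal Y_{w_b}$ costs at most $2\beta$ in expectation. Proposition 5.2 applies to the result.

We average over epochs using the convexity of the distance. The last, incomplete epoch has weight at most $\beta$, and its average is within $2+\varepsilon_0$ of $\mathcal C$. □

## 6. Main result

**Theorem 6.1.** *Let $\varepsilon\in(0,1/2]$. In any game of Section 2, if $\delta$ is an $(\varepsilon/2)$-resolution for the closed convex set $\mathcal C$, then*
$$T(\varepsilon)\leqslant\delta^{-2}\exp\Big(C\min\Big\{\sqrt k\,\log^5\frac k\varepsilon,\ \frac{\log k}\varepsilon\Big\}\Big).$$

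In view of Proposition 5.3, the task is to prove the following.

**Theorem 6.2.** *For $k\geqslant2$ and $\varepsilon\in(0,1/2]$, there is $M\leqslant e^{C\mathcal E(k,\varepsilon)}$ such that $v(k,M)\leqslant\varepsilon$.*

Section 6.1 gives the bound in $1/\varepsilon$. The bound in $\sqrt k$ has four steps.

1. We center the losses and attach a potential to each time interval (Sections 6.2 and 6.3).
2. The potential of a single stage controls the loss at that stage (Lemma 6.6).
3. If an early subinterval carries almost all the width of the losses, and a later one almost all the width of the safe actions, then the potential is small (Lemma 6.8).
4. Consequently, cutting an interval into polynomially many pieces multiplies the average potential by at most $1-1/\widetilde O(\sqrt k)$, up to a negligible error (Lemma 6.9).

### 6.1. Past harmonic averages are close to future ones

**Lemma 6.3.** *For $n\geqslant3$, $v(k,n^2)\leqslant C\log k/\log n$.*

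*Proof.* Put $M=n^2$, $c_r=(1-r/n)/r$ and $c_*=\sum_{r=1}^nc_r\geqslant(\log n)/2$. Extend $\theta$ by zero to $\mathbb Z$, and set
$$x_t^\pm=\frac1{c_*}\sum_{r=1}^nc_r\theta_{t\pm r}.$$
For $n<t\leqslant M-n$, the vector $x_t^-$ is a predictable mixed action, and (2) gives $\mathbb E\langle\ell_t,x_t^+\rangle\leqslant0$. The value is therefore at most
$$\frac2n+\frac1M\,\mathbb E\sum_{t=1}^M\|x_t^--x_t^+\|_1.$$

By the theorem of M. Riesz [Rie28], convolution with $(1/r)_{r\neq0}$ has norm at most $C/(p-1)$ on $\ell^p(\mathbb Z)$ for $1<p\leqslant2$. The numbers $(1-|r|/n)_+$ are the Fourier coefficients of the Fejér probability kernel. Convolution with $(1-|r|/n)_+/r$ is thus an average of modulations of the first operator, and obeys the same bound.

Since $\sum_{t,i}(\theta_t^i)^p\leqslant M$, Hölder's inequality yields
$$\sum_{t=1}^M\|x_t^--x_t^+\|_1\leqslant(kM)^{1-1/p}\,\frac{CM^{1/p}}{c_*(p-1)}.$$
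Take $p=1+1/\log_2k$. □

### 6.2. From hidden losses to centered systems

A *system* of length $M$ consists of a finite filtration as in Definition 5.1, $\mathcal H_M$-measurable vectors $u_t$, and adapted vectors $\theta_s$. All these vectors lie in the Euclidean unit ball of $\mathbb R^k$, and they satisfy
$$\mathbb E[u_t\mid\mathcal H_{t-1}]=0,\qquad\big\langle\mathbb E[u_t\mid\mathcal H_s],\theta_s\big\rangle\geqslant0\quad(t\leqslant s).\tag{4}$$

An interval $(t_0,t_1]$ and an atom of $\mathcal H_{t_0}$ define a *subsystem*. It is obtained by conditioning on the atom, keeping the stages of the interval, and replacing $u_t$ by $\mathbb E[u_t\mid\mathcal H_{t_1}]$.

Given a hidden loss sequence, we may assume that the $\ell_t$ are $\mathcal H_M$-measurable, by conditioning. Set
$$m_t=\big(\min_i\mathbb E[\ell_t^i\mid\mathcal H_{t-1}]\big)_+,\qquad u_t=\mathbb 1_{\{m_t>0\}}\frac{\mathbb E[\ell_t\mid\mathcal H_{t-1}]-\ell_t}{2\sqrt k}.$$
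By (2), this is a system. More precisely,
$$\big\langle\mathbb E[u_t\mid\mathcal H_s],\theta_s\big\rangle\geqslant\frac{m_t}{2\sqrt k}\qquad(t\leqslant s).\tag{5}$$
The value of the sequence is at most $\frac1M\sum_t\mathbb Em_t$.

### 6.3. The potential

Fix $\zeta\in(0,k^{-20}]$, and put $\lambda=\log(1/\zeta)$ and $\kappa=1/(1200\lambda)$.

Let $G$ be an auxiliary standard Gaussian vector in $\mathbb R^k$. We write $\mathbb E_G$ for integration over $G$ alone and, from now on, $\|F\|_p=(\mathbb E_G|F(G)|^p)^{1/p}$. Define
$$\mathbf a(F)=\mathbb E_G[F(G)G],\qquad\mathbf B(F)=\mathbb E_G[F(G)(GG^\top-I)].$$
If $F$ is convex and Lipschitz, Gaussian integration by parts gives
$$\mathbf a(F)=\mathbb E_G\nabla F(G),\qquad\mathbf B(F)=\mathbb E_G[\nabla F(G)G^\top]\succeq0.$$
The next two lemmas are proved in Appendix A.

**Lemma 6.4.** *If $\|F\|_2\leqslant\zeta^{-2}$, then $|\mathbf a(F)|$ and $|\mathbf B(F)|$ are at most $600\lambda(\|F\|_1+\zeta)$.*

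**Lemma 6.5.** *Let $\psi$ and $h$ be convex and $\zeta^{-1}$-Lipschitz. Suppose that $\langle\nabla\psi(x),\nabla h(x')\rangle\geqslant-e(x)$ for almost all $(x,x')$, where $e\geqslant0$. Then*
$$\langle\mathbf B(\psi),\mathbf B(h)\rangle\leqslant C\lambda^2\big(\langle\mathbf a(\psi),\mathbf a(h)\rangle+\|e\|_1+\zeta\big).$$

For a nonempty finite set $K\subset\mathbb R^k$, let
$$h_K(x)=\max_{\theta\in K}\langle x,\theta\rangle,\qquad w(K)=\mathbb E_Gh_K(G)=\operatorname{tr}\mathbf B(h_K),$$
$$N(K)=w(K)+\kappa\,\nu(\mathbf a(h_K)),\qquad\text{where }\nu(a)=\sqrt{|a|^2+\zeta^2}.$$
Thus $w(K)$ is the Gaussian width of $K$, and $\mathbf a(h_K)$ is its Steiner point.

A *frame* is a pair $\xi=(A,p)$, with $A$ an invertible $k\times k$ matrix and $p\in\mathbb R^k$. For nonempty finite subsets $U,K$ of the unit ball, set
$$H_{\xi,U}(x)=\max_{u\in U\cup\{0\}}\langle p+A^{-1}x,u\rangle,\qquad\pi(\xi)=\zeta|A|^2+\zeta|A^{-1}|^2+\zeta^3|p|^2,$$
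$$\Phi(\xi;U,K)=\mathbb E_GH_{\xi,U}(G)+N(AK)+\pi(\xi).$$
The *potential* of a system is
$$\Lambda=\min_\xi\ \mathbb E\,\Phi\big(\xi;\{u_1,\dots,u_M\},\{\theta_1,\dots,\theta_M\}\big),$$
where the minimum is over deterministic frames. Balancing two dual Gaussian widths by a linear map is the idea behind the $\ell$-position in convex geometry (see [Pis89]).

The three terms of $\Phi$ are nonnegative, and the penalty $\pi$ ensures that the minimum is attained. The frame $(I,0)$ shows that $0\leqslant\Lambda\leqslant3\sqrt k$.

Call a frame *admissible* if $\pi(\xi)\leqslant3\sqrt k$. Every minimizer is admissible, and every admissible frame satisfies
$$|A|,\ |A^{-1}|\leqslant\zeta^{-2/3},\qquad|p|\leqslant\zeta^{-5/3}.\tag{6}$$
For such a frame and $K'\subset K$, Lemma 6.4 applied to $h_{AK}-h_{AK'}\geqslant0$ gives
$$N(AK)-N(AK')\geqslant\tfrac12\big(w(AK)-w(AK')\big)-\tfrac12\zeta.\tag{7}$$

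**Lemma 6.6.** *If a system of length one satisfies $\langle u_1,\theta_1\rangle\geqslant m$ surely, with $m\in[0,1]$, then $\Lambda\geqslant\kappa m$.*

*Proof.* Since $u_1$ is centered and $G$ is symmetric,
$$\mathbb E\,\mathbb E_G\langle p+A^{-1}G,u_1\rangle_+=\tfrac12\,\mathbb E\,\mathbb E_G|\langle p+A^{-1}G,u_1\rangle|\geqslant\frac{\mathbb E|A^{-\top}u_1|}{\sqrt{2\pi}}.$$
Hence $\mathbb E\Phi\geqslant\kappa\,\mathbb E(|A^{-\top}u_1|+|A\theta_1|)\geqslant2\kappa\sqrt m\geqslant\kappa m$. □

### 6.4. Two subintervals cannot both carry the whole potential

In this subsection, $(U,K)$ is a random pair of nonempty finite subsets of the unit ball, taking finitely many values. The frame $\xi=(A,p)$ is deterministic and admissible. We write
$$H=\mathbb EH_{\xi,U},\qquad h=h_{AK},\qquad a=\mathbf a(h),\qquad P=\mathbb E\Phi(\xi;U,K),$$
$$Q_+=2\zeta AA^\top,\qquad Q_-=2\zeta A^{-\top}A^{-1}.$$
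We call $\xi$ *almost optimal* if $P\leqslant\min_{\xi'}\mathbb E\Phi(\xi';U,K)+\zeta^{C_1}$. The universal constant $C_1$ is fixed by the following first-order conditions, proved in Appendix A.

**Lemma 6.7.** *If $C_1$ is large enough and $\xi$ is almost optimal, then*
$$|\mathbf a(H)+2\zeta^3A^{-\top}p|\leqslant\zeta^5,\tag{8}$$
$$\operatorname{tr}\mathbf B(H)\leqslant\mathbb EN(AK)+\operatorname{tr}Q_+-\operatorname{tr}Q_-+\zeta,\tag{9}$$
*and, for every $\Sigma\succeq0$,*
$$\langle\mathbf B(H),\Sigma\rangle\geqslant\tfrac12\langle\mathbb E\mathbf B(h),\Sigma\rangle+\kappa\,\mathbb E\frac{a^\top\Sigma a}{\nu(a)}+\langle Q_+-Q_-,\Sigma\rangle-\zeta^4|\Sigma|.\tag{10}$$

In the next lemma, $\psi$ will represent the losses of an early subinterval, and $K'$ the safe actions of a later one.

**Lemma 6.8.** *Let $\xi$ be almost optimal, and let $K'$ be a fixed nonempty set contained in $K$ almost surely. Let $\psi$ be convex and $\zeta^{-1}$-Lipschitz, with $\|H-\psi\|_2\leqslant\zeta^{-2}$. Suppose that*
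$$\langle\nabla\psi(x),A\theta\rangle\geqslant-e(x)\qquad\text{for all }\theta\in K'\text{ and almost all }x,\tag{11}$$
*where $e\geqslant0$ and $\|e\|_1\leqslant\zeta$. Then*
$$P\leqslant C\sqrt k\,\lambda^3\Big(\|H-\psi\|_1+\mathbb Ew(AK)-w(AK')+\zeta^{1/6}\Big).$$

*Proof.* Let $D$ be $\lambda$ times the expression in parentheses. Put $h'=h_{AK'}$ and $a'=\mathbf a(h')$. By (6) and (8), $|\mathbf a(H)|=O(\zeta^{2/3})$. Lemma 6.4 then shows that
$$|\mathbf a(\psi)|,\quad|\mathbf B(\psi)-\mathbf B(H)|,\quad\mathbb E|a-a'|,\quad|\mathbb E\mathbf B(h)-\mathbf B(h')|\qquad\text{are all }O(D).\tag{12}$$

*Step 1: it suffices to bound $\mathbb EN(AK)$.* The vector $A^\top\nabla H$ lies in the unit ball, so
$$\langle\mathbf B(H),Q_+\rangle=2\zeta\,\mathbb E_G\langle A^\top\nabla H(G),A^\top G\rangle\leqslant2\zeta|A|\leqslant2\zeta^{1/3}.$$
Also $\langle Q_-,Q_+\rangle=4\zeta^2k$. Taking $\Sigma=Q_+$ in (10) gives $|Q_+|^2=O(\zeta^{1/3})$, and hence $\operatorname{tr}Q_+=O(\sqrt k\,D)$.

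By homogeneity, $H(x)=\langle Ap+x,\nabla H(x)\rangle$ almost everywhere. Together with (6) and (8), this gives
$$\mathbb E_GH(G)=\operatorname{tr}\mathbf B(H)+\langle Ap,\mathbf a(H)\rangle\leqslant\operatorname{tr}\mathbf B(H)-2\zeta^3|p|^2+\zeta.$$
Since $\pi(\xi)=\frac12\operatorname{tr}(Q_++Q_-)+\zeta^3|p|^2$, inequality (9) yields
$$P\leqslant2\,\mathbb EN(AK)+O(\sqrt k\,D).\tag{13}$$

*Step 2: $|a'|=O(\lambda^2D)$.* We may assume $|a'|\geqslant\zeta^{1/3}$. Write $a'=A\bar\theta$ with $\bar\theta\in\operatorname{conv}K'$, and let $q=a'/|a'|$.

By (11), the function $F=\langle\nabla\psi,q\rangle$ is at least $-e/|a'|$. Its mean is $O(D)$ by (12), so $\|F\|_1=O(D)$. Lemma 6.4 gives
$$q^\top\mathbf B(\psi)q=\langle\mathbf a(F),q\rangle=O(\lambda D).$$

Now take $\Sigma=qq^\top$ in (10). We have $q^\top Q_-q=2\zeta|\bar\theta|^2/|a'|^2\leqslant2\zeta^{1/3}$. Moreover,
$$\mathbb E\frac{\langle a,q\rangle^2}{\nu(a)}\geqslant\mathbb E\big[2\langle a,q\rangle-\nu(a)\big]\geqslant|a'|-O(D).$$
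It follows that $\kappa|a'|=O(\lambda D)$, as claimed.

*Step 3: $|\mathbf B(h')|=O(\lambda^2D)$.* Take $\Sigma=\mathbf B(h')$. The vector $A^{-1}\nabla h'$ lies in the unit ball, so
$$\langle Q_-,\Sigma\rangle=2\zeta\,\mathbb E_G\langle A^{-1}\nabla h'(G),A^{-1}G\rangle\leqslant2\zeta^{1/3}=O(D^2).$$
By (10) and (12),
$$\tfrac12|\Sigma|^2\leqslant\langle\mathbf B(\psi),\Sigma\rangle+O(D)|\Sigma|+O(D^2).$$
Since $\nabla h'\in AK'$ almost everywhere, (11) allows us to apply Lemma 6.5. With (12) and Step 2, it gives $\langle\mathbf B(\psi),\Sigma\rangle=O(\lambda^4D^2)$. Solving the quadratic inequality proves the claim.

*Conclusion.* By the Cauchy–Schwarz inequality,
$$w(AK')=\operatorname{tr}\mathbf B(h')\leqslant\sqrt k\,|\mathbf B(h')|=O(\sqrt k\,\lambda^2D).$$
The definition of $D$, Step 2 and (12) give the same bound for $\mathbb EN(AK)$. We conclude with (13). □

### 6.5. The potential decreases from an interval to its pieces

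**Lemma 6.9.** *There are an integer $2\leqslant n\leqslant\zeta^{-C}$ and a number $\eta=c/(\sqrt k\,\lambda^3)$, depending only on $k$ and $\zeta$, with the following property. Split any system of potential $\Lambda$ into $n^2$ consecutive nonempty intervals. Let $L_b$ be the expected potential of the subsystem on the $b$-th interval. Then*
$$\frac1{n^2}\sum_bL_b\leqslant(1-\eta)\Lambda+C\zeta^{1/6}.$$

*Proof.* Let $\mathcal G_b$ be the $\sigma$-algebra at the end of interval $b$, with $\mathcal G_0$ trivial. Let $U$ and $K$ be the sets of all the $u_t$ and all the $\theta_s$. Let $K_b$ be the set of the $\theta_s$ in interval $b$. Put $u_{t,b}=\mathbb E[u_t\mid\mathcal G_b]$, with the convention $u_0=0$, and
$$\Lambda_b=\min_\xi\mathbb E[\Phi(\xi;U,K)\mid\mathcal G_b],\qquad V_b=\mathbb E\Lambda_b.$$
We have $0\leqslant\Lambda_b\leqslant3\sqrt k$. The sequence $(V_b)$ is nonincreasing, and $V_0=\Lambda$.

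Fix $1\leqslant b\leqslant n^2-n$ and $b<r\leqslant b+n$. Let $\xi=(A,p)$ be a $\mathcal G_{b-1}$-measurable minimizer for $\Lambda_{b-1}$, chosen independently of $r$. We will apply Lemma 6.8 conditionally on $\mathcal G_r$, with $K'=K_r$ and
$$H=\mathbb E[H_{\xi,U}\mid\mathcal G_r],\qquad P=\mathbb E[\Phi(\xi;U,K)\mid\mathcal G_r].$$
The optimality gap $\Delta=P-\Lambda_r$ is nonnegative, and
$$\mathbb EP=V_{b-1},\qquad\mathbb E\Delta=V_{b-1}-V_r.\tag{14}$$

*The function $\psi$.* For $j\geqslant b$, define
$$\psi_j(x)=\max_t\big\{\langle p+A^{-1}x,u_{t,j}\rangle+\zeta|u_{t,j}|^2\big\},$$
where $t$ ranges over interval $b$ and the index $0$. Take $\psi=\psi_{r-1}$, and let $\tau(x)$ be the least maximizing index. Then $\psi$ is convex, and $\nabla\psi(x)=A^{-\top}u_{\tau(x),r-1}$ almost everywhere.

Both $H(x)$ and $\psi_j(x)$ lie between $0$ and $|p+A^{-1}x|+\zeta$. By (6), this upper bound has $\|\cdot\|_2$-norm at most $\zeta^{-2}$, and $\psi$ is $\zeta^{-1}$-Lipschitz. Set
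$$e_r(x)=\max_{s\text{ in interval }r}\big|\mathbb E[u_{\tau(x)}\mid\mathcal H_s]-u_{\tau(x),r-1}\big|.$$
Interval $b$ precedes interval $r$, so (4) gives (11) with $e=e_r$.

The index $\tau(x)$ is $\mathcal G_{r-1}$-measurable. Using it in the maximum that defines $\psi_r$, we get
$$\mathbb E\psi_r(x)\geqslant\mathbb E\psi_{r-1}(x)+\zeta\,\mathbb E|u_{\tau(x),r}-u_{\tau(x),r-1}|^2.$$
We apply Doob's $L^2$ inequality, integrate in $x$ and sum over $r$. This gives
$$\sum_{r=b+1}^{b+n}\mathbb E\|e_r\|_2^2\leqslant4\zeta^{-3}.\tag{15}$$

*The two deficits.* The frame $\xi$ is known at the start of interval $b$, so it is a candidate in the potential of that subsystem. By (7) and the inequality $\mathbb E\psi_b\leqslant\mathbb E\psi$,
$$L_b\leqslant V_{b-1}-\mathbb E\,\mathbb E_G(H-\psi)(G)+\zeta/2.$$
Moreover,
$$H(x)\geqslant\langle p+A^{-1}x,u_{\tau(x),r}\rangle\geqslant\psi(x)-\zeta-|p+A^{-1}x|\,e_r(x).$$
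Combining these two inequalities gives
$$\mathbb E\|H-\psi\|_1\leqslant V_{b-1}-L_b+3\zeta+2\zeta^{-2}\,\mathbb E\|e_r\|_2.\tag{16}$$

The frame $\xi$ is also a candidate for interval $r$. Jensen's inequality for the first term of $\Phi$, and (7) for the second, give
$$\mathbb E[w(AK)-w(AK_r)]\leqslant2(V_{b-1}-L_r)+\zeta.\tag{17}$$

*Applying Lemma 6.8.* The lemma applies on the event $\{\Delta\leqslant\zeta^{C_1},\ \|e_r\|_2\leqslant\zeta\}$. Elsewhere we use $P\leqslant3\sqrt k+\Delta$ and Markov's inequality. With $\Gamma=C\sqrt k\,\lambda^3\geqslant1$, we obtain
$$V_{b-1}\leqslant\Gamma\,\mathbb E\big[2\|H-\psi\|_1+w(AK)-w(AK_r)+\zeta^{1/6}\big]+\zeta^{-C}\,\mathbb E\big[\Delta+\|e_r\|_2\big].$$
We insert (16) and (17), rearrange, and use $V_{b-1}\leqslant\Lambda$:
$$L_b+L_r\leqslant\Big(2-\frac1{2\Gamma}\Big)\Lambda+C\zeta^{1/6}+\zeta^{-C}\,\mathbb E\big[\Delta+\|e_r\|_2\big].\tag{18}$$

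*Averaging over $(b,r)$.* By (14) and telescoping, the average of $\mathbb E\Delta$ is $O(\sqrt k/n)$. By (15), the average of $\mathbb E\|e_r\|_2$ is at most $2\zeta^{-3/2}n^{-1/2}$.

Every index in $(n,n^2-n]$ has weight $1/(n^2-n)$ both as a value of $b$ and as a value of $r$. The left side of (18) therefore averages to at least $2n^{-2}\sum_bL_b-O(\sqrt k/n)$.

Take for $n$ a large enough fixed power of $1/\zeta$, rounded up, and set $\eta=1/(4\Gamma)$. □

### 6.6. Final bound

*Proof of Theorem 6.2.* Let $J=\lceil\lambda/\eta\rceil$ and $M=n^{2J}$. Consider a hidden loss sequence of length $M$ and the system of Section 6.2. Apply Lemma 6.9 recursively $J$ times, always with intervals of equal length. The average expected potential of the subsystems of length one is at most
$$3\sqrt k\,(1-\eta)^J+C\zeta^{1/6}/\eta\leqslant C\sqrt k\,\lambda^3\zeta^{1/6}.$$
By (5) and Lemma 6.6, the subsystem at stage $t$ has potential at least $\kappa m_t/(2\sqrt k)$. Hence
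$$v(k,M)\leqslant Ck\lambda^4\zeta^{1/6},\qquad\log M=2J\log n\leqslant C\sqrt k\,\lambda^5.$$
Choosing $\zeta=(\varepsilon/k)^{C_2}$, with $C_2$ a large universal constant, gives the first term of $\mathcal E(k,\varepsilon)$. Lemma 6.3 gives the second. □

*Proof of Theorem 6.1.* Use Proposition 5.3 with $\varepsilon_0=\varepsilon/2$, $\beta=\varepsilon/28$, and $M$ given by Theorem 6.2 at accuracy $\varepsilon/8$. Then
$$T(\varepsilon)\leqslant CMk^2\varepsilon^{-3}\delta^{-2}.$$
The polynomial factor is absorbed because $\log(k/\varepsilon)=O(\mathcal E(k,\varepsilon))$. □

## 7. Deterministic outcome-dependent signals

When the signal is a function of Nature's action, nothing has to be estimated.

**Theorem 7.1.** *If signals are deterministic and outcome-dependent, every approachable closed convex set satisfies $T(\varepsilon)\leqslant e^{C\mathcal E(k,\varepsilon)}$ for all $\varepsilon\in(0,1/2]$.*

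*Proof.* Let $\mathcal W$ be the set of signals that can occur. Let $\mathcal Y_w$ be the set of mixed actions that produce $w$ surely. The flag of $\sum_w\mu_wy_w$ depends only on $\mu$, so Proposition 3.2 gives (3) with $\varepsilon_0=0$.

Play the maps of Proposition 5.2 on the observed signals, restarting every $M$ stages. As in the proof of Proposition 5.3,
$$\mathbb E\,\mathbf d(\bar g_T,\mathcal C)\leqslant2v(k,M)+2M/T+T^{-1/2}.$$
Theorem 6.2 concludes. □

The Euclidean norm served only to pass from mixed to realized actions. This gives the following statement for full information.

**Theorem 7.2.** *Suppose that Nature's actions are observed, and that the payoffs lie in the unit ball of an arbitrary norm on $\mathbb R^d$. Suppose that for every $y$ there is an $x$ with $\mathbf g(x,y)\in\mathcal C$. Then, for $\varepsilon\in(0,1/2]$, a deterministic choice of mixed actions guarantees, in that norm,*
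$$\mathbf d\Big(\frac1T\sum_{t=1}^T\mathbf g(x_t,j_t),\mathcal C\Big)\leqslant\varepsilon\qquad\text{for all }T\geqslant e^{C\mathcal E(k,\varepsilon)}.$$
*For $k\geqslant7$, $\varepsilon\leqslant1/64$ and the supremum norm, some such games require $e^{\Omega(\min\{\sqrt k,1/\varepsilon\})}$ stages.*

*Proof.* For the upper bound, take $\mathcal W=\mathcal J$ and $\mathcal Y_j=\{e_j\}$ in Proposition 5.2, and restart as above.

For the lower bound, use the notation of Section 4. Nature's actions are the pairs $(t,a)$, where $a=a_t^z$ for some $z$. Coordinate $z$ of the payoff is $\langle\ell_t^z,x\rangle$ if $a=a_t^z$, and $-1$ otherwise. The target is the negative orthant.

Given $y$, let $x$ be the mean of $a$ under $y$, and let $\mu$ be the mass of the pairs $(t,a_t^z)$. By (1), coordinate $z$ of $\mathbf g(x,y)$ is at most $\mu(1-\mu)-(1-\mu)\leqslant0$. So the hypothesis holds. Against the sequence $(t,a_t^z)_t$ with $z$ uniform, coordinate $z$ has expectation $1/(16n)$ at each of the first $2^n$ stages. □

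## 8. Discussion

### 8.1. Computational efficiency

The maps of Proposition 5.2 solve a convex program indexed by all histories, and they are tuned to the accuracy $\varepsilon$. We do not know whether the same number of stages can be achieved with a running time per stage that is polynomial in the size of the game.

### 8.2. Logarithmic factors

We have not optimized the power of $\log(k/\varepsilon)$. Our bounds determine the logarithm of the worst-case approaching time up to a factor $k^{o(1)}$ when $\log(1/\varepsilon)=k^{o(1)}$ and, for general signals, $\log(1/\delta)=k^{o(1)}$. They do not give the sharp behavior for fixed $k$ as $\varepsilon\to0$.

### 8.3. Comparison with [KP17]

For a fixed game and a polytope target, the rates of [KP17] are stronger than ours as $T\to\infty$. Theorem 4.1 shows that their constants cannot be made polynomial in the numbers of actions and signals of the decision maker, even when the resolution is linear in $\varepsilon$. Indeed, a guarantee $K(k)\,T^{-\alpha}$ valid for the games of that theorem forces
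$$K(k)\geqslant\frac{2^{\alpha n}}{32n},\qquad n=\lfloor\sqrt{k-3}/2\rfloor.$$
In those games, the payoff dimension and the number of actions of Nature are doubly exponential in $n$. Theorem 6.1 shows that, at the same accuracy and resolution, no enlargement of either can push the approaching time beyond $\exp(\widetilde O(\sqrt k))$.

## Appendix A. Proofs of technical lemmas

### A.1. Proof of Lemma 6.4

Let $q$ be $\langle v,G\rangle$ or $\langle Z,GG^\top-I\rangle$, with $|v|=1$ and $Z$ symmetric of norm $1$. Then $\|q\|_2\leqslant\sqrt2$, and Gaussian hypercontractivity gives $\|q\|_\lambda\leqslant\sqrt2\,\lambda$. By Hölder's inequality,
$$|\mathbb E_G[Fq]|\leqslant\sqrt2\,\lambda\,\|F\|_1^{1-2/\lambda}\|F\|_2^{2/\lambda}\leqslant\sqrt2\,\lambda\,(\|F\|_1+\zeta)\,\zeta^{-6/\lambda}.$$
Finally, $\sqrt2\,\zeta^{-6/\lambda}=\sqrt2\exp(6)<600$. □

### A.2. Proof of Lemma 6.5

The monotonicity below is the one behind Hu's correlation inequality for convex functions [Hu97]. Extracting a first coefficient from such an interpolation is the method of [DNS21], and is related to Pisier's $K$-convexity estimate [Pis89].

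Let $G$ and $G_\rho$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I$. Put
$$q(\rho)=\mathbb E\langle\nabla\psi(G),\nabla h(G_\rho)\rangle.$$
The Hermite expansion gives $q(\rho)=\sum_{j\geqslant0}q_j\rho^j$, where
$$\sum_j|q_j|\leqslant\zeta^{-2},\qquad q_0=\langle\mathbf a(\psi),\mathbf a(h)\rangle,\qquad q_1=\langle\mathbf B(\psi),\mathbf B(h)\rangle.$$

For smooth $\psi$ and $h$, Gaussian integration by parts gives
$$q'(\rho)=\mathbb E\langle\nabla^2\psi(G),\nabla^2h(G_\rho)\rangle\geqslant0,$$
because both Hessians are positive semidefinite. By mollification, $q$ is nondecreasing on $(-1,1)$ in general. The hypothesis gives $q(-1/2)\geqslant-\|e\|_1$. Hence $|q-q_0|\leqslant q_0+\|e\|_1$ on $[-1/2,0]$.

Truncate the series at degree $j_0=\lceil5\lambda\rceil$. On this interval, the error is at most $\zeta^{-2}2^{-j_0}\leqslant\zeta$. By the Markov brothers' inequality, on an interval of length $1/2$ the derivative of a polynomial of degree $j_0$ is bounded by $4j_0^2$ times its supremum norm. Applying this to the truncation of $q-q_0$ at $\rho=0$ gives
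$$q_1\leqslant4j_0^2\,(q_0+\|e\|_1+\zeta).\qquad\square$$

### A.3. Proof of Lemma 6.7

For a symmetric matrix $Z$ and a vector $v$ with $|Z|+|v|\leqslant\zeta$, consider the frame $((I+Z)A,\ p+A^{-1}v)$. Let $\varphi(Z,v)$ be the value of $\mathbb E\Phi$ at this frame. It is built from the penalty, the function $\nu$, and the integrals
$$\mathbb E_GH\big(v+(I+Z)^{-1}G\big),\qquad\mathbb E_Gh\big((I+Z)G\big),\qquad\mathbb E_G\big[G\,h((I+Z)G)\big].$$

*The gradient of $\varphi$ is small.* Rewrite these integrals using the densities of the perturbed Gaussian laws with respect to the law of $G$. These densities are exponentials of quadratic polynomials with small coefficients. They and their first two derivatives in $(Z,v)$ have $\|\cdot\|_4$-norm at most $k^C$.

We also have $\|H\|_2,\|h\|_2\leqslant\zeta^{-2}$, and the Hessian of $\nu$ has operator norm at most $1/\zeta$. Thus the second derivatives of $\varphi$ are bounded by $\zeta^{-C_3}$, for a universal $C_3$.

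A step of length $\zeta^{C_3+5}$ against the gradient cannot decrease $\varphi$ by more than $\zeta^{C_1}$. With $C_1=C_3+11$, this forces $|\nabla\varphi(0,0)|\leqslant\zeta^5$.

*Computing the gradient.* The derivative in $v$ is $\mathbf a(H)+2\zeta^3A^{-\top}p$, which proves (8). The derivative in $Z$ gives
$$|-\mathbf B(H)+\mathbb E\mathbf N+Q_+-Q_-|\leqslant\zeta^5,\tag{19}$$
where $\mathbf N$ is the gradient at $0$ of $Z\mapsto N((I+Z)AK)$. Differentiating in the direction $I$ gives
$$\operatorname{tr}\mathbf N=w(AK)+\kappa|a|^2/\nu(a)\leqslant N(AK).$$
Taking traces in (19) proves (9).

*A lower bound on $\mathbf N$.* For a Lipschitz function $\chi$, set
$$\mathbf B_\chi=\mathbb E_G\big[\nabla h(G)\,(\chi(G)G-\nabla\chi(G))^\top\big].$$
For smooth $h$, this equals $\mathbb E_G[\chi\nabla^2h]$. By mollification, $\mathbf B_\chi$ is symmetric, and it is positive semidefinite when $\chi\geqslant0$.

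Let $q=a/\nu(a)$ and $\chi(x)=\frac12+\kappa\langle q,x\rangle$. Direct differentiation gives
$$\mathbf N=\mathbf B(h)+\kappa\,\mathbb E_G\big[\langle q,G\rangle\nabla h(G)G^\top\big]=\tfrac12\mathbf B(h)+\kappa\frac{aa^\top}{\nu(a)}+\mathbf B_{\chi_+}-\mathbf B_{\chi_-}.$$
Since $|q|\leqslant1$, the event $\{\chi(G)<0\}$ has probability at most $\exp(-1/(8\kappa^2))$. By (6) and the Cauchy–Schwarz inequality,
$$|\mathbf B_{\chi_-}|\leqslant3\sqrt k\,\zeta^{-2/3}\exp\big(-1/(16\kappa^2)\big)\leqslant\zeta^5.$$
Pairing (19) with $\Sigma\succeq0$ and dropping the nonnegative term $\langle\mathbf B_{\chi_+},\Sigma\rangle$ proves (10). □
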